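# Exact Subsampling Thresholds for the Asymptotic Normality of Non-Adaptive Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** General central limit theorems for random forests with $p$ features allow subsamples of size $s=o(n/(\log n)^p)$. We determine how much of this logarithmic factor is needed for trees whose splits ignore the responses and whose leaves hold a bounded number of observations. At a fixed test point, the worst-case variance ratio is of order $(\log s)^{p-1}\log\log s$, and we find its leading constant. For $s=o(n)$, all such forests are asymptotically normal if and only if $s=o(n/((\log n)^{p-1}\log\log n))$. We also obtain matching upper and lower Berry-Esseen bounds. At most test points the threshold is different. If the leaves shrink, normality holds whenever $s=o(n/(\log n)^{(p-1)/2})$, including a range in which the variance ratio condition fails. From that threshold on, there are forests of median trees that are non-normal at every interior point.

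## 1 Introduction

A random forest [1] averages trees grown on resamples of the training data. When the resamples are subsets of size $s$, the prediction is a U-statistic of order $s$. Larger subsamples give deeper trees and smaller bias, so it matters how large $s$ can be before the normal approximation fails.

Mentch and Hooker [2] obtained normality for $s=o(\sqrt n)$. Wager [3] and Wager and Athey [4] used the potential nearest neighbors of Lin and Jeon [5] to show that the variance of an honest tree is at most $O((\log s)^p)$ times that of its linear projection. This permits $s=o(n/(\log n)^p)$. Peng, Coleman and Mentch [6] proved Berry-Esseen bounds in terms of this *variance ratio*. They bounded the ratio by $O((\log s)^{2p-2})$ for non-adaptive trees, and described the random potential nearest neighbor (RP) tree as a worst case.

Finer results are available for particular constructions, including centered forests [7, 8], Mondrian forests [9], and potential nearest neighbor estimators without subsampling [10]. To our knowledge, none of this work shows that a logarithmic restriction on $s$ is necessary.

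We find the exact limits of the theory for the non-adaptive trees of [6]. At a fixed test point, the variance ratio approach gives the correct threshold and the correct worst-case rate, once the ratio is computed sharply. The answer contains a factor $\log\log s$ that RP trees do not have. At most test points, the approach misses the threshold by about $(\log n)^{(p-1)/2}$. The reason is geometric: one partition must serve all test points, and this prevents a single observation from dominating the forest at more than a few of them.

Section 2 fixes the setting. Section 3 gives the two thresholds and the worst-case variance ratio. Section 4 gives Berry-Esseen bounds, including the two inequalities behind the second threshold. All proofs are in the appendices.

## 2 Background

Fix $p\ge2$ and $k\ge1$. The data $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. with $Y_i=f(X_i)+\epsilon_i$. The law $\mu$ of $X_i$ has a density between $c_->0$ and $c_+<\infty$ on $[0,1]^p$, and $f$ is bounded. The noise is independent of $X_i$, with mean zero, variance $\sigma^2>0$ and finite third moment. Throughout, $s\to\infty$ and $n\ge4s$, and we write

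$$\alpha=s/n,\qquad L=(\log s)^{p-1},\qquad \Lambda=L\log\log s .$$

Inequalities are asserted for large $s$. The positive constants $c,C$ may change between occurrences but never depend on $n$, $s$ or the tree. In the examples they may depend on the test point. Volume is denoted by $|\cdot|$.

**Definition 1** ([6]). A *non-adaptive $k$-tree* partitions $[0,1]^p$ by recursive axis-parallel cuts into leaves, each holding between $k$ and $2k-1$ of the $s$ subsample points. The cuts depend symmetrically on the features of the subsample, and on independent randomness $\omega$. The prediction $h$ at $x$ is the mean response in the leaf $A(x)$ containing $x$.

The rule may change with $n$. For a subsample $S$, let $w_i^S(x)$ be the weight of $Y_i$ in $h$, averaged over $\omega$. Let $W_i(x)$ be the average of $w_i^S(x)$ over all subsamples. The forest is

$$U(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad 0\le W_i\le\alpha,\qquad\sum_iW_i=1 .$$

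We suppress $x$ where possible, and put

$$Q=\sum_iW_i^2,\qquad W_*=\max_iW_i,\qquad \Delta(x)=\sup_z\left|\Pr\left(\frac{U-\mathbb EU}{\sqrt{\operatorname{var}U}}\le z\right)-\Phi(z)\right| .$$

Let $g(Z_1)=\mathbb E[h\mid Z_1]-\mathbb Eh$, $\zeta_1=\mathbb Eg^2$ and $\zeta_s=\operatorname{var}h$. The variance ratio is $\zeta_s/(s\zeta_1)$. The H-decomposition gives

$$s^2\zeta_1/n\le\operatorname{var}U\le\min\{s^2\zeta_1/n+\alpha^2\zeta_s,\ \alpha\zeta_s\}.\tag{1}$$

Theorem 3 of [6], which builds on Chen and Shao [11], gives

$$\sup_z\left|\Pr\left(\frac{U-\mathbb EU}{\sqrt{s^2\zeta_1/n}}\le z\right)-\Phi(z)\right|\le\frac{6.1\,\mathbb E|g|^3}{\sqrt n\,\zeta_1^{3/2}}+(1+\sqrt2)\left(\alpha\,\frac{\zeta_s}{s\zeta_1}\right)^{1/2}.\tag{2}$$

We call a sequence of statistics *non-normal* if none of its subsequences converges to $N(0,1)$ under any deterministic centering and scaling.

## 3 Asymptotic Normality

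We begin with a fixed test point.

**Theorem 1.** *Fix $x\in(0,1)^p$.*

*(a) If $\alpha\Lambda\to0$, then $\Delta(x)\to0$ for every sequence of non-adaptive $k$-trees.*

*(b) Suppose that $\alpha\to0$ and $\liminf\alpha\Lambda>0$. If $X$ is uniform and $f=0$, there are non-adaptive $k$-trees for which $U(x)$ is non-normal.*

In particular, $s=o(n)$ is not enough, even for pure Gaussian noise. The trees in (b) are designed around $x$. The next theorem shows that no tree can behave this way throughout the cube.

Let $\tilde h(x)$ be the prediction of the tree when the noise is removed. Call a sequence of trees *local* if

$$\int\operatorname{var}\tilde h(x)\,dx=o(1/L).$$

This is automatic when $f$ is constant. For Lipschitz $f$, it holds if the mean squared leaf diameter is $o(1/L)$. The regular random-split trees of [4] have polynomially small leaves under uniform features, and so they qualify.

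**Theorem 2.**

*(a) If $\alpha\sqrt L\to0$, then $\int\Delta(x)\,dx\to0$ for every local sequence of non-adaptive $k$-trees.*

*(b) Suppose that $\alpha\to0$ and $\liminf\alpha\sqrt L>0$. If $X$ is uniform and $f$ is Lipschitz, there is a local sequence of non-adaptive $k$-trees, with every cut at a sample median, for which $U(x)$ is non-normal at every $x\in(0,1)^p$.*

**Remark 1.** Appendix B.3 constructs median trees whose variance ratio is at least $cL$ at every $x$. For these trees the bound (2) is uninformative once $\alpha L\not\to0$, while Theorem 2(a) applies as long as $\alpha\sqrt L\to0$. The exponent $(p-1)/2$ also appears in the variance of centered forests [7]. There it measures the spread of the numbers of splits along the coordinates, which is a different mechanism.

**Remark 2.** Averaging $N$ trees on independently drawn subsamples adds an uncorrelated error of variance at most $\zeta_s/N$. Since $\operatorname{var}U\ge c\alpha/\Lambda$ by (1) and the proof of Proposition 1, both theorems extend to finite forests with $N\alpha/\Lambda\to\infty$.

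### 3.1 Variance Ratio Behavior

A sample point is a *$k$-potential nearest neighbor* ($k$-PNN) of $x$ if the box that it spans with $x$ contains fewer than $k$ other sample points. The RP tree averages $k$ of the $k$-PNNs, chosen uniformly at random.

**Proposition 1.**

*(a) Every non-adaptive $k$-tree satisfies $\zeta_s/(s\zeta_1)\le C\Lambda$, uniformly in $x$.*

*(b) If $X$ is uniform, $f$ is constant and $x\in(0,1)^p$, then*

$$\sup_{\text{non-adaptive }k\text{-trees}}\ \frac{\zeta_s}{s\zeta_1}\ \sim\ \frac{2^p}{k\,(p-2)!}\,(\log s)^{p-1}\log\log s .$$

*(c) The RP tree satisfies $\zeta_s/(s\zeta_1)\le CL$.*

The RP tree is therefore not a worst case. To see why, recall that there are about $L$ potential nearest neighbors [5]. A typical one spans a box of volume about $1/s$, but the largest such box has volume about $(\log L)/s$. A tree that favors these large boxes spreads its weight over a region that is larger by a factor of order $\log L$.

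## 4 Berry-Esseen Bounds

### 4.1 Bounds at a Fixed Test Point

With Proposition 1 inserted, the bound (2) has the best possible order.

**Theorem 3.**

*(a) Every non-adaptive $k$-tree satisfies $\Delta(x)\le C\sqrt{\alpha\Lambda}$, uniformly in $x$.*

*(b) Suppose that $X$ is uniform, $f=0$, $\mathbb E\epsilon^3\ne0$ and $\alpha\Lambda\to0$. For each $x\in(0,1)^p$ there are non-adaptive $k$-trees with $\Delta(x)\ge c\sqrt{\alpha\Lambda}$.*

### 4.2 A Tighter Bound at Most Test Points

Given the features, the noise in $U$ is a sum of independent variables with variance $\sigma^2Q$. Normality can then fail in two ways: one weight can dominate, or $Q$ can fluctuate. The next result controls the fluctuations of $Q$. It does not use the tree structure.

**Theorem 4.** *Let $f$ be constant. Let the base learner be any symmetric linear smoother whose weights are nonnegative, sum to one and do not depend on the responses. Then*

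$$\Delta\le C\left\{\left(\frac{\mathbb EW_*^2}{\mathbb EQ}\right)^{1/2}+\left(\frac{\alpha^3}{\mathbb EQ}\right)^{1/2}\right\},$$

*where $C$ depends only on $\mathbb E|\epsilon|^3/\sigma^3$.*

The corresponding projection argument needs $\mathbb EQ\gg\alpha^2$. Here $\mathbb EQ\gg\alpha^3$ is enough, provided that no weight dominates. For trees, that proviso holds automatically at most test points.

**Theorem 5.** *For every $q>0$ there is a constant $C$ such that every non-adaptive $k$-tree satisfies*

$$\int\mathbb E\Big(W_*(x)^2-C\alpha(\log\log s)^pQ(x)\Big)_+dx\le(\log s)^{-q}.$$

The proof shows that the coarse structure of a tree carries too little information to reveal which observations were subsampled. If one observation often shares a leaf with $x$ when it is present, then leaves of similar shape must also occur when it is absent. Many other observations then receive weight as well.

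**Corollary 1.** *Fix $q,\delta>0$. Let $f$ be constant and $\alpha\ge(\log s)^{-q}$. For every non-adaptive $k$-tree, outside a set of test points of volume at most $\delta$,*

$$\mathbb EQ(x)\ge c\,\alpha/L\qquad\text{and}\qquad\Delta(x)\le C\left\{\sqrt{\alpha(\log\log s)^p}+\alpha\sqrt L\right\}.$$

*The constants depend on $q$ and $\delta$.*

**Remark 3.** If $\alpha(\log\log s)^p\to0$, then $\sum_iW_i\epsilon_i/(\sigma\sqrt Q)$ is asymptotically standard normal at most test points, in the sense of Theorem 2(a); see Appendix C.4. In this range, the failure in Theorem 2(b) is due to a random variance, and normalizing by the observable quantity $Q$ repairs it.

## 5 Discussion

For non-adaptive trees, a guarantee at every prescribed test point requires exactly $s=o(n/((\log n)^{p-1}\log\log n))$. A guarantee at most test points, for local trees, requires exactly $s=o(n/(\log n)^{(p-1)/2})$.

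The counterexamples are constructed trees. They show the limits of theorems about the whole class, and do not show that a standard implementation fails. The proofs also use that the weights are independent of the noise, so they do not cover CART or double-sample trees.

## A Preliminaries for Section 2

Grow a tree on a random subsample, and choose one of the subsample points in $A(x)$ uniformly at random. Call this point the *voter* $X^*$. Given the data, it equals $X_i$ with probability $W_i$. For a set $F$, write $W(F)=\sum_{X_i\in F}W_i$.

Put

$$\kappa(z)=\mathbb E[w_1^{\{1,\dots,s\}}\mid X_1=z]\in[0,1],\qquad J=s\int\kappa^2\,d\mu .$$

The voter has density $s\kappa$ with respect to $\mu$. Also $g=\kappa(X_1)\epsilon_1+\tilde g(X_1)$ with $|\tilde g|\le2\|f\|_\infty$. Hence

$$s\zeta_1\ge\sigma^2J,\qquad\zeta_s\le\sigma^2/k+\|f\|_\infty^2 .\tag{3}$$

For constant $f$, we have $s\zeta_1=\sigma^2J$ and $\zeta_s\le\sigma^2/k$. Applying (1) with $f=0$, and then Cauchy-Schwarz, gives

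$$\alpha J\le\mathbb EQ\le\alpha J+\alpha^2,\qquad J\ge\frac{\Pr(X^*\in F)^2}{s\mu(F)} .\tag{4}$$

The second inequality is the device used in [3, 4, 6].

We use two more standard facts. If $S$ is a uniform $s$-subset of $m$ indices, Hoeffding's comparison with sampling with replacement [12, Theorem 4] gives

$$\mathbb E\exp\Big(\sum_{i\in S}a_i\Big)\le\exp\Big(\frac sm\sum_{i=1}^m(e^{a_i}-1)\Big).\tag{5}$$

If $\xi=\sum b_i\epsilon_i$ with deterministic $b_i$, Rosenthal's inequality gives $\|\xi\|_3\le C\|\xi\|_2$. The Paley-Zygmund argument, with $\mathbb E\xi_+=\mathbb E|\xi|/2$, then gives

$$\Pr(|\xi|\ge\|\xi\|_2/2)\ge c,\qquad\Pr(\xi\ge0)\ge c.\tag{6}$$

Let $v_x(z)=\prod_j|z_j-x_j|$ and $H_x(t)=\{z\in[0,1]^p:sv_x(z)\le t\}$.

**Lemma 1.**

*(i) Uniformly in $x$, we have $s|H_x(t)|\le CtL$ for $t\ge1/s$, and $s|H_x(1)|\ge cL$.*

*(ii) For fixed interior $x$ and $|\log t|=o(\log s)$, we have $s|H_x(t)|\sim2^ptL/(p-1)!$.*

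*(iii) Fix $0<\gamma<c_-$. For $t\ge1$, the expected number of $(2k-1)$-PNNs of $x$ outside $H_x(t)$ is at most $CLe^{-\gamma t}$. The same bound holds for $\Pr(X^*\notin H_x(t))$.*

*Proof.* The point $x$ divides the cube into $2^p$ boxes, with volumes $V_o$. Under Lebesgue measure, $v_x$ has density $\sum_o\log_+^{p-1}(V_o/u)/(p-1)!$ at $u$. Integration gives (i) and (ii).

The expectation in (iii) is at most

$$CL\int_t^s\Pr\{\mathrm{Bin}(s-1,c_-u/s)\le2k-2\}\,du\le CL\int_t^\infty u^{2k-2}e^{-(1-2k/s)c_-u}\,du .$$

The box spanned by $x$ and the voter lies in $A(x)$, so the voter is a $(2k-1)$-PNN. ∎

**Lemma 2.** *Suppose that $\xi_n$ is tight, and that $\liminf_n\Pr(|\xi_n|\ge cj)\ge c^j/j!$ for every integer $j\ge1$. Then $\xi_n+o_P(1)$ is non-normal.*

*Proof.* Every subsequential limit satisfies the same tail bounds, so it is neither constant nor Gaussian. Apply the convergence of types theorem. ∎

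## B Proofs in Section 3

### B.1 Variance Ratios

**Proof of Proposition 1.** *Upper bounds.* Fix $\eta>0$ and take $t=(p-1+\eta)\gamma^{-1}\log\log s$. By Lemma 1(iii), $\Pr(X^*\in H_x(t))\to1$. Then (3), (4) and Lemma 1(i) give $J\ge c/\Lambda$ and part (a). For uniform features, use Lemma 1(ii) and let $\eta\downarrow0$ and $\gamma\uparrow1$. This gives the upper bound in (b).

For (c), let $N_0$ be the number of $k$-PNNs and $N_1$ the number of them in $H_x(1)$. A point of $H_x(1)$ spans an empty box with probability at least $(1-c_+/s)^{s-1}\ge c$. Lemma 1 therefore gives

$$\mathbb EN_0\le CL,\qquad\mathbb EN_1\ge cL,\qquad\mathbb EN_1^2\le CL^2 .$$

By Paley-Zygmund and Markov, $\Pr(X^*\in H_x(1))=\mathbb E[N_1/N_0]\ge c$. Now (3) and (4) give (c).

*A family of boxes.* For the lower bound in (b), fix $r,\eta\in(0,1)$. Put $t=(1-\eta)(p-1)\log\log s$, and let $D$ be the least integer with $r^D\le(\log s)^{-4p}$. Write $|a|=\sum_ja_j$, and consider the indices

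$$\mathcal I=\{(e,a)\in\{\pm1\}^p\times\mathbb Z^p:\ \min_ja_j\ge D,\ \ 1\le sr^{|a|}\le t\}.$$

There are $O(L\log t)$ of them. In the coordinates $u_j=e_j(z_j-x_j)$, define nested boxes

$$F_{e,a}=\prod_j(r^{a_j+1},r^{a_j}]\ \subset\ R^-_{e,a}=\prod_j(r^{a_j+D},r^{a_j}]\ \subset\ R_{e,a}=\prod_j(-r^{a_j+D},r^{a_j}].$$

The boxes $F_{e,a}$ are disjoint, and each $R_{e,a}$ contains $x$.

Let $V=\sum_{\mathcal I}|F_{e,a}|$. Each admissible value $\ell$ of $|a|$ satisfies $\ell\sim\log s/\log(1/r)$ and is taken by $(1+o(1))\ell^{p-1}/(p-1)!$ vectors $a$. Also $\sum_\ell sr^\ell\ge(rt-1)/(1-r)$. Thus

$$sV\ge(1-o(1))\,r\left(\frac{1-r}{\log(1/r)}\right)^{p-1}\frac{2^ptL}{(p-1)!}.\tag{7}$$

Put two indices in the same *class* if they have the same $e$, the same $|a|$, and the same $a$ modulo $D$ in every coordinate. Each class has between $cL/D^{p-1}$ and $CL$ members. Within a class, the boxes $R^-$ are disjoint and have equal volume, and so do the boxes $F$.

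Call an index *good* if its $R^-$ contains exactly $k$ subsample points, all of them in its $F$. Let $\mathcal B$ be the event that one of the following occurs.

1. Some class has no good index.
2. Some $R_{e,a}\setminus R^-_{e,a}$ contains a subsample point.
3. Cutting along the faces of some $R_{e,a}$, in a fixed order, removes a piece with fewer than $k$ points.

We claim that $\Pr(\mathcal B)=o(1/\Lambda)$.

For event 1, reveal the points in the boxes $R^-$ of a class, one box at a time. These boxes have total volume at most $CLt/s$. As long as at most $\sqrt s$ points have been revealed, the next index is good with conditional probability at least $ce^{-t}=cL^{\eta-1}$. The class therefore has no good index with probability at most

$$CLt/\sqrt s+\exp(-cL^\eta/D^{p-1}).$$

This is negligible even after summing over the classes.

Event 2 has probability at most $\#\mathcal I\cdot Ctr^D=O((\log s)^{-3p})$.

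For event 3, a piece removed along coordinate $j$ has volume at least $c\prod_{i\ne j}r^{a_i}\ge cr^{-D}/s$. Its expected count is at least $c(\log s)^{4p}$, so a Chernoff bound and a union bound finish the claim.

*The tree.* Draw an index with probability $|F_{e,a}|/V$, and then choose a good index uniformly from its class. Off $\mathcal B$, make the box $R$ of the chosen index a leaf by cutting along its faces. Each remaining piece has at least $k$ points, and can be sliced into leaves holding between $k$ and $2k-1$ points. On $\mathcal B$, grow any non-adaptive $k$-tree.

The counts in the pairs $(F,R^-\setminus F)$ are exchangeable within a class. Hence $(e,a)$ is the chosen good index with probability at most $|F_{e,a}|/V$. Given all these counts, the points in $F_{e,a}$ are uniform there. The sub-density of the voter on $\mathcal B^c$ is therefore at most $1/V$.

Since $\kappa\le1$ and $\int\kappa=1/s$,

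$$J=\int(s\kappa)\,\kappa\le\frac1{sV}+\Pr(\mathcal B).\tag{8}$$

Finally, $\zeta_s\ge(1-\Pr(\mathcal B))\sigma^2/k$. Combine (7) and (8), and let $r\uparrow1$ and $\eta\downarrow0$. ∎

### B.2 Proof of Theorem 1

Part (a) follows from Theorem 3(a).

For (b), let $\beta=\max(\alpha,1/\Lambda)$, and let $B$ be the cube of volume $\beta/s$ centered at $x$. Define a tree as follows.

- If the subsample misses $B$, use the tree of B.1 with $r=\eta=1/2$.
- Otherwise, take the cube centered at $x$ whose radius is midway between the $k$th and $(k+1)$st smallest sup-norm distances from $x$. Make it a leaf by cutting along its faces.

If the second step is impossible, call the subsample *exceptional* and grow any tree. This has probability at most $s^{-c}$. Indeed, outside an event of that probability, the radius lies between $s^{-2/(2p-1)}$ and half the distance from $x$ to the boundary. Each removed piece then contains a fixed box of volume $cs^{-1+1/(2p-1)}$.

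The second case occurs with probability at most $\beta$. Thus $\kappa\le\kappa_0+\kappa'$, where $\kappa_0$ belongs to the tree of B.1, $0\le\kappa'\le1$ and $s\int\kappa'\le\beta$. By (8) and (4),

$$J\le C\beta,\qquad\mathbb EQ\le C\alpha\beta.\tag{9}$$

Under the hypothesis of (b), $\beta\le C\alpha$, so $U/\alpha$ is tight. The number $N_B$ of data points in $B$ is binomial with mean $\beta/\alpha\in[1,C]$. Hence $\liminf\Pr(N_B=j)\ge c/j!$.

Fix $j$ and suppose that $N_B=j$. For each $X_i\in B$, a fraction $(1+o(1))\alpha$ of the subsamples meets $B$ in $X_i$ alone. The fraction of exceptional subsamples is $o_P(\alpha)$, because $s^{-c}=o(\alpha)$. With conditional probability tending to one, all $j$ points therefore have $W_i\ge\alpha/(2k)$.

Given the features, their $j$ errors all exceed $c$ with probability at least $c^j$. Independently, the rest of $U$ is nonnegative with probability at least $c$, by (6). Lemma 2 applies to $U/\alpha$. ∎

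### B.3 Proof of Theorem 2

*Part (a).* For those $n$ with $\alpha\le(\log s)^{-p}$, use Theorem 3(a). For the others, write

$$U=\sum_iW_i\epsilon_i+\tilde U,\qquad\tilde U=\sum_iW_if(X_i).$$

The two terms are uncorrelated. Fix $\delta>0$. By Corollary 1, outside a set of volume $\delta$ the first term is uniformly asymptotically normal, with variance at least $c\alpha/L$.

By (1), $\operatorname{var}\tilde U\le\alpha\operatorname{var}\tilde h$. By locality, this is uniformly $o(\alpha/L)$ outside another set of volume $\delta$. Thus $\limsup\int\Delta\le2\delta$, and $\delta$ is arbitrary.

*Part (b): median trees of prescribed shape.* Let $d=\lfloor\log_2(s/k)\rfloor$ and

$$\mathcal A=\{a\in\mathbb Z^p:\ |a|=d,\ \min_ja_j\ge d/(2p)\}.$$

Then $\#\mathcal A\asymp L$. The tree $T_a$ makes $a_1$ rounds of median cuts along the first coordinate, then $a_2$ rounds along the second, and so on. Any resulting cell with $2k$ points is halved once more. This is a non-adaptive $k$-tree.

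For every $x$,

$$\mathbb E[\text{length of side }j\text{ of }A(x)]\le C2^{-a_j}.\tag{10}$$

To see this, condition on the first $j-1$ coordinates of all the points. The $m$ points in the current cell have i.i.d. uniform $j$th coordinates. After $a_j$ rounds, the interval containing $x_j$ holds at most $m'=\lceil m2^{-a_j}\rceil$ of them. It extends on each side no further than the $(m'+1)$st point, so its expected length is at most $2(m'+1)/(m+1)\le6\cdot2^{-a_j}$.

Let $B=\{z:z_1\le1/n\}$. The bound (10) also holds conditionally on which subsample points lie in $B$, provided that at most $s/2$ do. Only the first coordinate is affected. For that coordinate, apply the same argument to the points in $(1/n,1]$ and add $1/n$.

Put $R_a(\lambda)=\{z:|z_j-x_j|\le\lambda2^{-a_j}\text{ for all }j\}$. By (10), the voter of $T_a$ lies outside $R_a(\lambda)$ with probability at most $C/\lambda$. If $W^a$ is the weight vector of the forest of $T_a$, then

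$$\langle W^a,W^b\rangle\le\alpha W^a(R_a(\lambda)^c)+\alpha W^b(R_b(\lambda)^c)+\alpha^2\#\{i:X_i\in R_a(\lambda)\cap R_b(\lambda)\}.$$

The intersection has volume at most $(2\lambda)^p2^{-d-\|a-b\|_1/2}$. Taking $\lambda=2^{\|a-b\|_1/(2p+2)}$ gives

$$\mathbb E\langle W^a,W^b\rangle\le C\alpha\,2^{-\|a-b\|_1/(2p+2)} .$$

Let $W^{\rm mix}$ be the average of $W^a$ over $a\in\mathcal A$. Summing the last bound,

$$\mathbb E\|W^{\rm mix}\|^2\le C\alpha/L.\tag{11}$$

For constant $f$, (4), (11) and $\zeta_s\ge\sigma^2/(2k-1)$ show that $T_a$ with uniformly random $a$ has variance ratio at least $cL$. This is the claim in Remark 1.

*The counterexample.* Fix $a^0\in\mathcal A$. If the subsample misses $B$, grow $T_a$ with $a$ uniform on $\mathcal A$. Otherwise grow $T_{a^0}$.

By (10), the mean squared leaf diameter is $O(s^{-1/(2p)})$, uniformly in $x$. The trees are therefore local, and $\operatorname{var}\tilde U=o(\alpha^3)$. It remains to apply Lemma 2 to $\alpha^{-3/2}\sum_iW_i\epsilon_i$.

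Write $W=W'+W''$ for the contributions of the two cases, and let $N_B\sim\mathrm{Bin}(n,1/n)$ count the data points in $B$. We bound three terms.

- We have $W'\le W^{\rm mix}$ coordinatewise, so $\mathbb E\|W'\|^2\le C\alpha/L\le C\alpha^3$.
- For $X_i\notin B$ we have $W_i''\le\alpha^2N_B$, and $\sum_iW_i''\le\alpha N_B$. These points contribute at most $\alpha^3\mathbb EN_B^2\le2\alpha^3$ to $\mathbb E\|W''\|^2$.
- Since $x_1>0$, (10) gives $\mathbb EW''(B)\le C2^{-a_1^0}=o(\alpha^3)$.

Thus $\mathbb EQ\le C\alpha^3$, which gives tightness.

Now condition on $N_B=j$. The fraction $\nu$ of subsamples meeting $B$ is deterministic, and $\nu\sim j\alpha$. By the conditional form of (10), we can choose $\lambda$ independently of $j$ so that

$$\mathbb E[W''(R_{a^0}(\lambda)^c)\mid N_B=j]\le\nu/8 .$$

Hence $W''(R_{a^0}(\lambda))\ge\nu/2$ with conditional probability at least $3/4$.

The conditional mean number of data points in $R_{a^0}(\lambda)$ is at most $j+C/\alpha$. For large $n$, that number is at most $C'/\alpha$ with conditional probability at least $3/4$, where $C'$ does not depend on $j$. When both events occur, Cauchy-Schwarz gives $Q\ge cj^2\alpha^3$. By (6),

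$$\liminf\Pr\Big(\Big|\sum_iW_i\epsilon_i\Big|\ge cj\alpha^{3/2}\Big)\ge c/j!,$$

as required. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 3

*Part (a).* The form of $g$ in Appendix A gives $\mathbb E|g|^3\le C\zeta_1$. Since $s\zeta_1\ge c/\Lambda$, both terms in (2) are at most $C\sqrt{\alpha\Lambda}$. By (1), replacing $s^2\zeta_1/n$ with $\operatorname{var}U$ changes the distance by at most $C\alpha\Lambda$.

*Part (b).* Use the tree of B.2, where now $\beta=1/\Lambda$. Put $\delta=\sqrt{\alpha/\beta}\to0$.

A non-exceptional subsample that meets $B$ gives $B$ weight at least $1/k$. Hence $\mathbb EW(B)\ge\beta/(2k)$. Also $W(B)\le\alpha N_B$, so $\mathbb EW(B)^2\le2\beta^2$. By Paley-Zygmund, Markov and (9), there is an event $\mathcal G$ of probability at least $c$ on which

$$W(B)\ge c\beta,\qquad N_B\le C\beta/\alpha,\qquad Q\le C\alpha\beta .$$

On $\mathcal G$, Hölder's inequality gives $Q\ge c\alpha\beta$ and $\sum_iW_i^3\ge c\alpha^2\beta$. In particular, $\mathbb EQ\asymp\alpha\beta$.

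By symmetry, assume that $\mathbb E\epsilon^3>0$. Let $T=U/(\sigma\sqrt{\mathbb EQ})$. For $t\in[1/2,1]$, put $u_i=tW_i/(\sigma\sqrt{\mathbb EQ})\le C\delta$. A third-order expansion of the log characteristic function of $\epsilon$ gives

$$\mathbb E[e^{\mathrm itT}\mid X_1,\dots,X_n]=e^{-a-\mathrm i\theta},\qquad a\asymp\sum_iu_i^2,\quad\theta\asymp\sum_iu_i^3 .$$

We always have $0\le\theta\le C\delta a$. On $\mathcal G$, we have $a\le C$ and $\theta\ge c\delta$. Since $\sin\theta\ge\theta-\theta^2$,

$$-\mathbb E\sin(tT)\ge\mathbb E[\theta e^{-a}]-C\delta^2\,\mathbb E[a^2e^{-a}]\ge c\delta-C\delta^2 .$$

Let $\chi$ be a smooth probability density supported in $[1/2,1]$, and set $\psi(z)=\int\chi(t)\sin(tz)\,dt$. This is an odd Schwartz function, so its Gaussian mean is zero. Therefore $c\delta\le|\mathbb E\psi(T)|\le\|\psi'\|_1\Delta(x)$. ∎

### C.2 Proof of Theorem 4

**Lemma 3.** *Under the assumptions of Theorem 4,*

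$$\operatorname{var}\sqrt Q\le C\left\{\mathbb EW_*^2+\alpha^{3/2}(\mathbb EQ)^{1/2}+\alpha^3\right\}.$$

*Proof.* Take $n+1$ observations and put $\pi=s/(n+1)\le1/4$. Let $\bar W$ be the weight vector of the ensemble on all of them, with corresponding $\bar Q$ and $\bar W_*$. Let $W^{(i)}$ and $Q^{(i)}$ be obtained by deleting observation $i$.

Write $\mathbb E_S$ for the average over subsamples with the data fixed, and let $I_i=\mathbf 1\{i\in S\}$. Then

$$D_i:=W^{(i)}-\bar W=-\frac{\mathbb E_S[w^S(I_i-\pi)]}{1-\pi},\qquad\sum_iD_i=0 .$$

Write $D_{ij}$ for coordinate $j$ of $D_i$, so that $D_{jj}=-\bar W_j$. We prove four deterministic estimates.

*First estimate.* The covariance matrix of $(I_i)$ has operator norm at most $\pi$. Hence $\sum_i\operatorname{cov}_S(\phi,I_i)^2\le\pi\,\mathbb E_S\phi^2$ for every function $\phi$ of $S$. Taking $\phi=\langle u,w^S\rangle$ and using Jensen's inequality,

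$$\sum_i\langle u,D_i\rangle^2\le2\pi\sum_ju_j^2\bar W_j.\tag{12}$$

*Second estimate.* Let $V_j=\bar W_j/\pi\le1$. Given $j\in S$, the other indices have inclusion probability $\pi'=(s-1)/n$, and $0\le\pi-\pi'\le1/n$. For $i\ne j$,

$$\mathbb E_S[w_j^S(I_i-\pi)]=\pi\{\operatorname{cov}_S(w_j^S,I_i\mid j\in S)+V_j(\pi'-\pi)\}.$$

The covariance bound, applied conditionally on $j\in S$, gives

$$\sum_{i\ne j}D_{ij}^2\le C\pi^3V_j=C\pi^2\bar W_j.\tag{13}$$

*Third estimate.* We have $|D_{ij}|\le C\pi^2$ for $i\ne j$, and $\sum_j|D_{ij}|\le2\pi$. Hence

$$\|D_i\|^2\le\bar W_*^2+C\pi^3.\tag{14}$$

*Fourth estimate.* This step adapts the entropy proof of the level-one inequality [14]. For a unit vector $a$, put $\xi=\sum_ia_i(I_i-\pi)$ and $\lambda=\log(1/\pi)\ge1$. By (5),

$$\mathbb E_Se^{\lambda\xi}\le\exp\Big(\pi\sum_i(e^{\lambda a_i}-1-\lambda a_i)\Big)\le\exp(\pi e^\lambda)=e .$$

If $\bar W_j>0$, apply Jensen's inequality under the density $w_j^S/\bar W_j\le1/\bar W_j$. This gives $\lambda\,\mathbb E_S[w_j^S\xi]\le\bar W_j\log(e/\bar W_j)$. Optimizing over $a$,

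$$\sum_iD_{ij}^2\le2\bar W_j^2\,\frac{\log^2(e/\bar W_j)}{\log^2(1/\pi)} .$$

The right side is at most $C\bar W_j^2$ if $\bar W_j\ge\pi^3$. Otherwise it is at most $C\pi^3\bar W_j$, because $y\log^2(e/y)$ increases on $(0,1/e)$. Summing over $j$,

$$\sum_i\|D_i\|^2\le C(\bar Q+\pi^3).\tag{15}$$

*Combining the estimates.* We have $Q^{(i)}-\bar Q=2\langle\bar W,D_i\rangle+\|D_i\|^2$. Split the coordinates of $\bar W$ in the inner product at the level $\tau=\sqrt{\pi\bar Q}$.

By (12), the coordinates at most $\tau$ contribute at most $C\pi\tau\bar Q$ to $\sum_i\langle\bar W,D_i\rangle^2$. For the larger coordinates, the diagonal terms $D_{jj}$ contribute at most $C\bar W_*^2\bar Q$. By (13) and Minkowski's inequality, the off-diagonal terms contribute at most

$$C\Big(\pi\sum_{\bar W_j>\tau}\bar W_j^{3/2}\Big)^2\le C\pi^2\bar Q^2/\tau .$$

Both $\pi\tau\bar Q$ and $\pi^2\bar Q^2/\tau$ equal $(\pi\bar Q)^{3/2}$. Bounding $\sum_i\|D_i\|^4$ by (14) and (15), we obtain

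$$\sum_i(Q^{(i)}-\bar Q)^2\le C(\bar Q+\pi^3)\left\{\bar W_*^2+\pi^{3/2}\bar Q^{1/2}+\pi^3\right\}.$$

The Efron-Stein inequality [13] states that a symmetric statistic $G$ of $n$ i.i.d. observations satisfies $\operatorname{var}G\le\mathbb E\sum_{i=1}^{n+1}(G^{(i)}-\bar G)^2$. Here $\bar G$ is the mean of the leave-one-out values, and replacing it by any other random variable only increases the sum.

Take $G=(Q+\pi^3)^{1/2}$ and $\bar G=(\bar Q+\pi^3)^{1/2}$. Then

$$(G^{(i)}-\bar G)^2\le\frac{(Q^{(i)}-\bar Q)^2}{\bar Q+\pi^3}.$$

Since $\bar W$ is the average of the $W^{(i)}$, convexity gives $\mathbb E\bar Q\le\mathbb EQ$ and $\mathbb E\bar W_*^2\le\mathbb EW_*^2$. Finally, $|G-\sqrt Q|\le\pi^{3/2}$. ∎

**Proof of Theorem 4.** Let $b$ be the expression in braces in the theorem. We may assume that $b\le1$. Put $\rho=\sqrt{Q/\mathbb EQ}$. Since $\mathbb E\rho^2=1$, Lemma 3 gives

$$\mathbb E(\rho-1)^2=2(1-\mathbb E\rho)\le2\operatorname{var}\rho\le Cb .$$

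Apply the classical Berry-Esseen theorem given the features. The distribution function of the standardized ensemble differs from $\mathbb E\Phi(z/\rho)$ by at most

$$C\,\mathbb E[W_*/\sqrt Q]\le C\left\{\mathbb EW_*/\sqrt{\mathbb EQ}+\Pr(\rho<1/2)\right\}\le Cb .$$

Uniformly in $z$ and $\rho>0$,

$$|\Phi(z/\rho)-\Phi(z)+z\Phi'(z)(\rho-1)|\le C(\rho-1)^2 .$$

This follows from Taylor's theorem for $\rho\ge1/2$, and from boundedness for $\rho<1/2$. Taking expectations gives $|\mathbb E\Phi(z/\rho)-\Phi(z)|\le Cb$. ∎

### C.3 Proof of Theorem 5

We need two facts about partitions. The first uses the ghost-sample method for data-dependent partitions, as in [15].

**Lemma 4.** *For $t\ge2$, the expected total volume of the leaves of volume greater than $t/s$ is at most $C\log t/t$.*

*Proof.* We may assume that $4p+2\le t\le s$. There are at most $s/t$ such leaves.

Any $m\ge1$ leaves of a tree are cells of a recursive partition with at most $(2p+1)m$ cells. To construct it, extend the cut at their lowest common ancestor across the current box and recurse. When one leaf remains, cut along its faces. Put $K=\lceil(2p+1)s/t\rceil$.

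Add $s$ independent points from $\mu$ to the subsample. The partition induced on the $2s$ pooled points by a recursive partition is determined by its tree shape, its cut directions and the number of points in each cell. Let $\mathcal F$ be the family of subsets of pooled points obtainable as unions of cells of a recursive partition with at most $K$ cells. Then

$$\log\#\mathcal F\le\log\sum_{j\le K}(8p)^j\binom{2s+j}{j}\le C\,\frac st\log t .$$

Given the pooled points, the original subsample $S$ is a uniformly random half of them. By (5), $\mathbb Ee^{-\#(F\cap S)}\le e^{-\#F/4}$ for each $F\in\mathcal F$. Hence

$$\mathbb E\max_{F\in\mathcal F}\{\#F/4-\#(F\cap S)\}\le\log\#\mathcal F .$$

Take $F$ to be the set of pooled points in the large leaves. Then $\#(F\cap S)\le2ks/t$, while $\mathbb E\#F$ is at least $c_-s$ times the expected volume in question. ∎

The second fact is a geometric version of a standard clustering of binary trees [16]. It requires no balance condition.

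**Lemma 5.** *Let $0<u<1$ and $M\ge2$. For any tree there are at most $C/u$ pairs of boxes $R_l\subset R_l'$ with the following properties.*

1. *The $R_l$ are disjoint, and $|R_l'|\le Mu$.*
2. *Every leaf meeting $R_l$ is contained in $R_l'$.*
3. *The volume not covered by the $R_l$ is at most $C/M$ plus the total volume of the leaves larger than $u$.*

*Proof.* Call a node heavy if its volume exceeds $u$, and light otherwise. The heavy nodes without heavy children are disjoint, so there are at most $1/u$ of them. If such a node is not a leaf, use each of its two children as a pair with $R_l=R_l'$.

The heavy nodes with exactly one heavy child form at most $2/u$ chains. Along each chain, gather consecutive light children into groups, closing a group as soon as its volume exceeds $u$. This gives at most $3/u$ groups. Each has volume at most $2u$, and each is a difference $O\setminus I$ of two nested boxes.

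If $|O|\le Mu$, divide $O\setminus I$ into at most $2p$ boxes $R_l$, and take $R_l'=O$ for all of them.

If $|O|>Mu$, form one pair for each face of $I$. Let $R_l'$ be the part of $O$ beyond that face, and let $R_l$ be the part of $R_l'$ that is beyond no other face. Then $|R_l'|\le2u$. Every light child in the group lies entirely beyond some face of $I$, which gives property 2.

In this second case, the part of $O$ beyond two given faces in different coordinates has volume at most $(2u)^2/|O|\le4u/M$. Summing over pairs of faces and over groups gives property 3. ∎

**Proof of Theorem 5.** Let $M=(\log s)^{q+p+2}$. Choose $t\asymp\log\log s$ with $Le^{-\gamma t}\le1/M$, where $\gamma=c_-/2$. Put

$$\Gamma_x=H_x(t)\setminus H_x(1/M),\qquad\eta(x)=W(\Gamma_x^c).$$

The voter has density at most $s$ with respect to $\mu$, so Lemma 1 gives $\mathbb E\eta(x)\le CL/M$.

Let $i(x)$ be the first index maximizing $W_i(x)$ among those with $X_i\in\Gamma_x$, and let $W^\circ(x)$ be the maximum. If there is no such index, set $W^\circ(x)=0$. Then $W_*\le W^\circ+\eta$. The sets $E_i=\{x:i(x)=i\}$ are disjoint and $E_i\subset H_{X_i}(t)$. Therefore $|E_i|\le b:=CtL/s$.

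Apply Lemma 5 with $u=M/s$ to the tree grown from $(S,\omega)$. There are at most $K=Cs/M$ pairs. For a box $R$, let $R^+$ be the smallest closed box containing it with vertices on the grid of mesh $s^{-2}$. Then $|R^+|\le|R|+2p/s^2$.

With the data fixed, define

$$P(x)=\Pr_{S,\omega}\{\text{for some }l,\ x\in R_l\text{ and }X_{i(x)}\in(R_l')^+\},$$

with $P(x)=0$ if $i(x)$ is undefined. This event does not require that $i(x)\in S$. Let $V_0$ be the uncovered volume in Lemma 5, averaged over $(S,\omega)$. Lemma 4 gives $\mathbb EV_0\le C\log M/M$.

*Step 1: $W^\circ\le2\alpha P$, up to a small integrated error.* Let $G=\{x:W^\circ(x)>2\alpha P(x)\}$. This set depends on the data but not on $S$. For each pair $(R,R')$ of grid boxes, put

$$a_i(R,R')=|G\cap E_i\cap R|\,\mathbf 1\{X_i\in R'\}\in[0,b],$$

and define

$$\Xi(S)=\max_{R,R'}\Big(\sum_{i\in S}a_i(R,R')-2\alpha\sum_{i=1}^na_i(R,R')\Big)_+ .$$

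Use (5) and the inequality $e^y-1\le2y$ on $[0,1]$. They give $\mathbb E_Se^{\Xi/b}\le1+(s^2+1)^{4p}$, and hence $\mathbb E_S\Xi\le Cb\log s$.

A tree gives weight to $i(x)$ only if $i(x)\in S$ and $X_{i(x)}\in A(x)$. If also $x\in R_l$, then $X_{i(x)}\in R_l'$. Consequently,

$$\begin{aligned}\int_GW^\circ&\le V_0+\mathbb E_{S,\omega}\sum_l\sum_{i\in S}a_i(R_l^+,(R_l')^+)\\&\le V_0+K\,\mathbb E_S\Xi+2\alpha\,\mathbb E_{S,\omega}\sum_l\sum_{i=1}^na_i(R_l^+,(R_l')^+)\\&\le V_0+CKb\log s+2\alpha\int_GP+CK/s^2 .\end{aligned}$$

The last line replaces $R_l^+$ by $R_l$ and uses that the $R_l$ are disjoint. By the definition of $G$,

$$\mathbb E\int(W^\circ-2\alpha P)_+\le CtL\log s/M.\tag{16}$$

*Step 2: a large value of $P$ forces a large value of $Q$.* On the event defining $P(x)$, one box of volume at most $2M^2/s$ contains $x$, $X_{i(x)}$ and the voter.

If $z\in\Gamma_x$ lies in that box, then $v_x(z)>1/(sM)$. Side $j$ of the box therefore has length at most $2M^3|z_j-x_j|$. It follows that any two points of $\Gamma_x$ in the box have values of $\log|z_j-x_j|$ within

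$$\lambda:=\log(2M^3)\asymp\log\log s$$

of each other, for every $j$.

Divide $\Gamma_x$ into sectors according to the integers $\lfloor\lambda^{-1}\log|z_j-x_j|\rfloor$, $j=1,\dots,p-1$. There are at most $CL$ nonempty sectors. Integrating over $z_p$ first shows that each has volume at most $2^p\lambda^{p-1}t/s$.

Let $\mathcal E_x$ be the event that some sector contains more than $C_1\lambda^p/\alpha$ of the $n$ data points. For a large constant $C_1$, a Chernoff bound gives

$$\Pr(\mathcal E_x)\le CL\,2^{-C_1\lambda^p/\alpha}\le1/M .$$

On the event defining $P(x)$, the voter is either outside $\Gamma_x$ or in one of the at most $3^{p-1}$ sectors equal or adjacent to that of $X_{i(x)}$. These sectors are determined by the data. Off $\mathcal E_x$, Cauchy-Schwarz therefore gives

$$P(x)\le\eta(x)+C\big(\lambda^pQ(x)/\alpha\big)^{1/2}.$$

*Conclusion.* The two steps give $W_*\le C(\alpha\lambda^pQ)^{1/2}+\varepsilon(x)$, where

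$$\varepsilon(x)=\min\{1,\ (W^\circ-2\alpha P)_++2\eta+\mathbf 1_{\mathcal E_x}\}.$$

Squaring gives $W_*^2\le C\alpha\lambda^pQ+2\varepsilon(x)$. By (16),

$$\mathbb E\int\varepsilon(x)\,dx\le CtL\log s/M=o((\log s)^{-q}).\qquad∎$$

### C.4 Proofs of Corollary 1 and Remark 3

**Proof of Corollary 1.** By Lemma 4 and Markov's inequality, there is a constant $t=t(\delta)$ such that $\Pr(|A(x)|\le t/s)\ge1/2$ outside a set of volume $\delta/2$. When $|A(x)|\le t/s$, the voter lies in $H_x(t)$. Thus (4) and Lemma 1 give $\mathbb EQ\ge c\alpha/L$ at these points.

Apply Theorem 5 with exponent $2q+p$. Outside another set of volume $\delta/2$,

$$\mathbb EW_*^2\le C\alpha(\log\log s)^p\,\mathbb EQ+(2/\delta)(\log s)^{-2q-p}.$$

The last term is at most $C\alpha^2/L\le C\alpha\,\mathbb EQ$. Substitute both bounds into Theorem 4. ∎

**Proof of Remark 3.** By the conditional Berry-Esseen theorem, it suffices to show that $W_*^2/Q\to0$ in probability when $x$ is drawn uniformly and independently of the data.

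Take $t=C\log\log s$ with $C$ large. By Lemma 1, $W(H_x(t))\to1$ in probability, and $H_x(t)$ contains $O_P(\Lambda/\alpha)$ data points. Hence $1/Q=O_P(\Lambda/\alpha)$.

If $\alpha\le(\log s)^{-p}$, then $W_*\le\alpha$ gives $W_*^2/Q=O_P(\alpha\Lambda)=o_P(1)$. Otherwise, Theorem 5 with $q=2p$ gives $W_*^2/Q\le C\alpha(\log\log s)^p+o_P(1)$. ∎
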